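# How Much Confounding Can Causal-Effect Rankings Tolerate with Several Treatments?

Claude

*Autonomous unpublished manuscript*

With a single treatment, a confounded model can be badly wrong about causal effects and still rank individuals perfectly. We determine how much of this freedom remains when there are two or more treatments and the model must rank individuals correctly for every pair of options. We consider $n$ individuals whose effect vectors are drawn independently from a density that is bounded above and below on the set of feasible effects. With high probability, every such model is an accurate effect estimator after one common rescaling and one shift per treatment. The largest individual error that can remain is

$$n^{-1}\,2^{(1+o(1))\sqrt{2\log_2 n}},$$

for any fixed number of treatments greater than one. We prove this bound and construct confounded models that attain it. We also find how many individuals can have large errors. For $0<\theta<1$, the worst-case number with error above $n^{-1}2^{\theta\sqrt{2\log_2 n}}$ is $n^{1-\theta^2+o(1)}$. In this setting, assuming that confounding preserves the rankings nearly amounts to assuming that a few constants can correct it.

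*Key words:* causal decision making, confounding, multiple treatments, ranking, conjoint measurement

## 1. Introduction

A firm that can send a limited number of offers needs to know which customers respond the most. It does not need to know by how much. Fernández-Loría and Loría (2022) formalize this observation with the ranking preservation assumption (RPA), which says that a confounded model orders individuals in the same way as their causal effects. They show that the RPA holds exactly when the model makes optimal decisions at every budget. Any increasing distortion of the effects meets the assumption, so it leaves room for large and highly nonlinear bias. Other studies also separate good allocation of a single treatment from good estimation (Fernández-Loría and Provost 2022, Casacuberta and Hardt 2026).

Many firms have more than one offer. With a discount and a free trial, there are three rankings to preserve: discount against nothing, trial against nothing, and discount against trial. The third score is the difference of the first two, so the three cannot be distorted separately.

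The limiting form of this obstacle is classical. On a continuum, an additive representation of an ordering is unique up to scale and location (Debreu 1960, Luce and Tukey 1964, Krantz et al. 1971). A decision maker, however, faces a finite list of individuals. Their effects have no ties and lie on no grid, and the bias need not be smooth. The classical theorems do not say how much bias such a list can conceal.

The closest quantitative work concerns ordinal embedding, where points are recovered from comparisons of their distances. Arias-Castro (2017) bounds the error by the radius of the largest hole in the sample, which is about $n^{-1/2}$ for random points in the plane. Ellenberg and Jain (2019) find the optimal worst-case dependence on that radius on the line, up to an arbitrarily small loss in the exponent. Those results use a different kind of data, and we know of no published rate for the problem studied here.

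Our main contribution is the sharp rate for random individuals whose effect vectors have a density bounded above and below on the feasible set (Section 3). After rescaling and shifting, a model that preserves all pairwise rankings has root mean squared error $O(\log n/n)$. Its largest error is at most $n^{-1}2^{\sqrt{2\log_2 n}}$, up to logarithmic factors. Both bounds are far smaller than the typical distance between neighboring effect vectors.

Our second contribution is a matching example (Section 4). It shows that the factor $2^{\sqrt{2\log_2 n}}$, which outgrows every power of $\log n$, is real and that the constant in its exponent is correct. It also matches our bound on the number of individuals with large errors.

These results mark a limit on how far the RPA can be extended. In our setting, its advantage over effect estimation almost disappears once a second treatment is added.

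## 2. Ranking by Causal Effects with Several Treatments

There are $m$ treatments, labeled $1,\dots,m$, and option $0$ is no treatment. Let $Y(t)$ be the outcome under option $t$, let $T$ be the option received in the historical data, and let $x_i$ be the features of individual $i$. The **causal model** and the **feasible model** are

$$\beta_{it}=\mathbb E[Y(t)-Y(0)\mid X=x_i],$$

$$\tilde\beta_{it}=\mathbb E[Y(t)\mid T=t,X=x_i]-\mathbb E[Y(0)\mid T=0,X=x_i].$$

We write $\beta_i=(\beta_{i1},\dots,\beta_{im})$ and note that $\beta_{i0}=\tilde\beta_{i0}=0$. A difference $\beta_{it}-\beta_{iu}$ with $t\ne u$ is a **contrast**. We assume that no two individuals tie on a contrast, which holds almost surely in the setting of Section 3.

Confounding can produce any bias $\alpha=\tilde\beta-\beta$. To see this, let an unobserved $U$ be uniform on the options and independent of $X$, and set

$$T=U,\qquad Y(t)=\beta_t(X)+\alpha_t(X)\,\frac{(m+1)\mathbf 1\{U=t\}-1}{m}.$$

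We therefore treat $\tilde\beta$ as an arbitrary array.

A **budget** is a vector $(k_0,\dots,k_m)$ of nonnegative integers that sum to $n$. The decision maker gives option $t$ to exactly $k_t$ individuals and maximizes the total predicted effect. The feasible model is a **regret minimizer** at a budget if every such assignment also maximizes the total causal effect.

**Theorem 1.** *The feasible model is a regret minimizer at every budget that uses at most two options if and only if, for all $i,j,t,u$,*

$$\beta_{it}-\beta_{iu}>\beta_{jt}-\beta_{ju}\quad\Longrightarrow\quad\tilde\beta_{it}-\tilde\beta_{iu}>\tilde\beta_{jt}-\tilde\beta_{ju}.\tag{1}$$

This is Theorem 2 of Fernández-Loría and Loría (2022) applied to each pair of options, and Appendix A recalls the argument. We call Equation 1 the **pairwise RPA**. It is necessary for optimal decisions at every budget. Theorem 4 will show that, in our setting, it is also nearly sufficient.

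### 2.1. Recalibration

Multiplying all predictions by $a>0$, or adding a constant $b_t$ to all predictions for treatment $t$, changes no decision. We call $(a,b)$ a **recalibration**. The **error** that it leaves for individual $i$ is

$$e_i=\max_{1\le t\le m}\,\bigl|a\tilde\beta_{it}+b_t-\beta_{it}\bigr|.$$

With one treatment, this error can be large. If the effects are spread over $[-1,1]$, then $\tilde\beta_i=\beta_i^3$ meets the RPA, and every recalibration leaves errors of constant size.

## 3. Bias That Is Compatible with Ranking Preservation

### 3.1. Data Generating Process

Fix $m\ge2$. When an individual's expected outcomes lie in an interval of length one, the feasible effect vectors form the set

$$Z=\{\beta\in\mathbb R^m:\ |\beta_t-\beta_u|\le1\text{ for all }0\le t,u\le m\},\qquad\beta_0=0.$$

For $m=2$, this is a hexagon. We assume that

$$\beta_1,\dots,\beta_n\text{ are independent draws from a density on }Z\text{ with values in }[1/\kappa,\kappa].\tag{2}$$

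Throughout, $\ell=\log_2n$. The letter $C$ denotes constants that depend only on $m$ and $\kappa$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

### 3.2. Upper Bounds on the Error

**Theorem 2.** *Given Equation 2, with high probability every feasible model that meets the pairwise RPA has a recalibration with*

$$\frac1n\sum_{i=1}^ne_i^2\le C\,\frac{\ell^2}{n^2}.\tag{3}$$

Appendix B gives the proof. The event in the theorem depends only on the true effects, so it covers all models at once. Equation 3 alone would still allow one individual to have an error near $n^{-1/2}$. The next result excludes this.

**Theorem 3.** *Given Equation 2, with high probability the recalibration in Theorem 2 can be chosen so that, for every integer $K\ge0$,*

$$\#\{i:\ e_i>C\ell^4\,2^K/n\}\le mn\,2^{-K(K-1)/2},\tag{4}$$

*and*

$$\max_ie_i\le C\ell^4\,2^{\sqrt{2\ell}}/n.\tag{5}$$

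Appendix C gives the proof, which follows a cascade. Suppose that one contrast of one individual is overstated by $2^K/n$. To keep the ranking, the model must also overstate that contrast for about $2^K$ individuals ranked just above. Each of them then has an error of at least about half that size in another contrast, where each displaces about $2^{K-1}$ further individuals. The cascade reaches about

$$2^K\cdot2^{K-1}\cdots2\approx2^{K^2/2}$$

individuals. Only $n$ are available, so $K$ cannot much exceed $\sqrt{2\ell}$.

The bound also controls decisions at budgets that use more than two options.

**Theorem 4.** *Given Equation 2, with high probability every feasible model that meets the pairwise RPA loses at most $C\ell^8\,4^{\sqrt{2\ell}}/n^2=n^{-2+o(1)}$ per individual, relative to the optimal assignment, at every budget.*

Appendix D gives the proof.

## 4. Extremal Example

We now show that the cascade can be carried out.

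**Theorem 5.** *Fix $\theta\in(0,1]$. Given Equation 2, with high probability there is a feasible model that meets the pairwise RPA and for which every recalibration leaves at least $n^{1-\theta^2}/2$ individuals with*

$$e_i\ge n^{-1}\,2^{\theta\sqrt{2\ell}-C_\theta\ell^{1/4}}.$$

*Here $C_\theta$ depends only on $\theta$, $m$, and $\kappa$.*

Appendix E gives the proof. We push the predictions of a few individuals and move their neighbors in each ranking along with them. To raise a neighbor's contrast between $t$ and $u$ by $z$, we raise the predicted outcome under $t$ by $z/2$ and lower the one under $u$ by $z/2$. Every other contrast changes by at most $|z|/2$, whatever the number of treatments. We then repeat the step at half the scale.

The difficulty is that the cascades reach $n^{1-o(1)}$ individuals, so their branches can collide. Most of the proof shows that few branches meet in any one place.

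Theorems 3 and 5 together give the sharp rates. In the following definitions, the outer optimization is over feasible models that meet the pairwise RPA:

$$D_n=\sup_{\tilde\beta}\ \inf_{a,b}\ \max_ie_i,\qquad N_n(\theta)=\max_{\tilde\beta}\ \min_{a,b}\ \#\{i:e_i>2^{\theta\sqrt{2\ell}}/n\}.$$

**Corollary 1.** *Given Equation 2, with high probability*

$$\log_2(nD_n)=\sqrt{2\log_2n}+O\bigl((\log n)^{1/4}\bigr).$$

*For each fixed $\theta\in(0,1)$, $\log N_n(\theta)/\log n$ converges in probability to $1-\theta^2$.*

The first claim combines Equation 5 with Theorem 5 at $\theta=1$. For the second, use Equation 4 with $K=\lfloor\theta\sqrt{2\ell}-\log_2(C\ell^4)\rfloor$, and use Theorem 5 at values slightly above $\theta$.

## 5. Discussion

With one treatment, the RPA allows an arbitrary increasing relation between predictions and effects. With several treatments and effects as in Equation 2, the pairwise RPA allows only $m+1$ free constants and an error of $n^{-1+o(1)}$. Confounding may still stretch the differences between individuals. It must, however, stretch them by essentially the same factor for all treatments and across the whole range of effects.

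The exact shape of $Z$ is not essential for this conclusion. Suppose that the density is bounded above and below on some translated and scaled copy of $Z$. After a change of units, Theorems 2 and 3 apply to the individuals in that copy. For nondegenerate normal effect vectors, this covers any fixed bounded region.

Two other features of the setting do matter. The treatments must be compared with each other, because rankings against no treatment can be distorted one at a time. The effects must also vary in all directions. Our results say nothing about effects that are all driven by one latent trait. An extension of the RPA that allows substantial nonlinear bias would have to give up one of these features or ask for less than correct rankings.

The example in Section 4 is a worst case, since its bias is chosen after the individuals are drawn. It meets the pairwise RPA, but we do not claim that it is exactly optimal at budgets with three or more options. That stronger requirement may force a smaller error. Finally, our results are asymptotic, and we have not optimized the logarithmic factors.

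## Appendix A: Proof of Theorem 1

Suppose that $k$ individuals receive $t$ and the rest receive $u$. The total effect is a constant plus the sum of $\beta_{it}-\beta_{iu}$ over those $k$ individuals. The unique optimum selects the $k$ largest contrasts. The feasible model selects this set, and no other, exactly when all its members have strictly larger predicted contrasts than all nonmembers. Requiring this for every $k$, $t$, and $u$ gives Equation 1. Q.E.D.

## Appendix B: Proof of Theorem 2

We begin with $m=2$. Put

$$p_i=(\beta_{i1},\ \beta_{i2}-\beta_{i1},\ -\beta_{i2}),$$

and define $s_i$ from $\tilde\beta_i$ in the same way. Both vectors have coordinates that sum to zero. Any two coordinates of $p_i$ have a joint density between $1/\kappa$ and $\kappa$ on a hexagon. The pairwise RPA says that $s_{ic}$ is strictly increasing in $p_{ic}$ on each axis $c\in\{1,2,3\}$.

### B.1. Properties of the Sample

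For a power of two $w\le1$, divide $[-1,1]$ on each axis into **bins** of length $w$. The first and last bins on an axis are **end bins**. Let $h$ be the power of two in $[A\ell/n,2A\ell/n)$, where $A$ is a large constant. Let $I=[-3/4,3/4]$. In $L^2(I)^3$, let $\mathcal A$ be the subspace of triples $(\lambda x+b_c)_{c=1}^3$ with $\sum_cb_c=0$.

For some constant $\gamma>0$, the following hold with high probability.

**(P1)** Each bin of length $w\ge h$ contains at most $Cnw$ individuals. It contains at least $nw/C$ individuals whose other two coordinates lie in $I$.

**(P2)** No individual has two coordinates within $n^{-2/3}$ of $\{-1,1\}$.

**(P3)** For every set $S$ of bins of a common length $w\ge h$, at most $C(\ell|S|+nw^2|S|^2)$ individuals have two coordinates in bins of $S$.

**(P4)** For every $G\in L^2(I)^3$ that is constant on bins of length $h$,

$$\frac1n\sum_{i:\,p_i\in I^3}\Bigl(\sum_cG_c(p_{ic})\Bigr)^2\ge\gamma\operatorname{dist}(G,\mathcal A)^2-\frac\gamma4\|G\|^2.$$

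For (P1), fix one coordinate at $x$. The values of a second coordinate that place both remaining coordinates in $I$ form an interval of length $3/2-|x|\ge1/2$. Chernoff's inequality and a union bound give the claim for length $h$, and summing gives it for longer bins.

Property (P2) fails with probability at most $Cn\cdot n^{-4/3}$.

The count in (P3) is binomial with mean at most $Cnw^2|S|^2$. A binomial variable is at least $y$ with probability at most $2^{-y}$ when $y$ is at least six times its mean. The bound therefore fails for a given nonempty $S$ with probability at most $n^{-3|S|}$. There are at most $\ell$ lengths, each with at most $n^k$ sets of size $k$, so a union bound applies.

For (P4), we use a compactness argument familiar from additive regression (Breiman and Friedman 1985). Consider the quadratic form

$$\int_{x,\,y,\,x+y\in I}\bigl(G_1(x)+G_2(y)+G_3(-x-y)\bigr)^2\,dx\,dy.$$

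Its diagonal part is multiplication by $3/2-|x|\ge3/4$. Its other parts are integral operators with bounded kernels, which are compact. The associated nonnegative operator therefore has closed range and is bounded below on the orthogonal complement of its kernel.

If $G$ is in the kernel, then $G_1(x)+G_2(y)+G_3(-x-y)=0$ almost everywhere on the domain. Applying $\partial_x\partial_y$ in the sense of distributions shows that $G_3$ is affine. By symmetry, so are $G_1$ and $G_2$, and substitution shows that the kernel is $\mathcal A$. Hence the expectation of the left side of (P4) is at least $\gamma\operatorname{dist}(G,\mathcal A)^2$ for some $\gamma>0$.

To pass to the sample, index vectors by the $N\le6/h$ bins in $I$. If $p_i\in I^3$, let $v_i$ have entry $h^{-1/2}$ at the three bins of $i$ and zeros elsewhere. Otherwise let $v_i=0$. The left side of (P4) is the quadratic form of $n^{-1}\sum_iv_iv_i^\top$ at the vector $(h^{1/2}G(B))_B$, whose norm is $\|G\|$. Also, $|v_i|^2\le3/h$ and $\|\mathbb Ev_iv_i^\top\|\le C$.

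The matrix Bernstein inequality (Tropp 2012) states that independent, centered, symmetric $N\times N$ matrices $X_i$ with $\|X_i\|\le R$ satisfy

$$\mathbb P\Bigl[\bigl\|\textstyle\sum_iX_i\bigr\|\ge y\Bigr]\le2N\exp\Bigl(-\frac{y^2}{2\|\sum_i\mathbb EX_i^2\|+2Ry/3}\Bigr).$$

Take $X_i=v_iv_i^\top-\mathbb Ev_iv_i^\top$ and $y=\gamma n/4$. The right side is at most $2Ne^{-nh/C}$, which tends to zero if $A$ is large. This proves (P4).

### B.2. Two Treatments

Assume (P1)–(P4), and use bins of length $h$. On each bin of axis $c$ inside $I$, let $F_c$ equal the score $s_{ic}$ of one member of the bin. Let $(\lambda x+b_c)_c$ be the orthogonal projection of $F$ on $\mathcal A$, and set

$$\varepsilon_{ic}=s_{ic}-\lambda p_{ic}-b_c,\qquad\text{so that }\sum_c\varepsilon_{ic}=0.$$

For a bin $B$ on axis $c$, let $M_B$ and $\mu_B$ be the largest and smallest values of $|\varepsilon_{ic}|$ among its members. Let $o_B$ be the difference between their largest and smallest scores $s_{ic}$. Summing over all three axes, define

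$$\sigma^2=h\sum_{B\subset I}M_B^2,\qquad\Omega^2=h\sum_{B\subset I}o_B^2.$$

*Step 1: every bin is controlled by the central bins.* Each member of $B$ satisfies $\mu_B^2\le2\sum_{c'\ne c}\varepsilon_{ic'}^2$. Sum this over the members whose other coordinates lie in $I$, and then over all bins. By (P1),

$$h\sum_{\text{all }B}\mu_B^2\le C\sigma^2.\tag{6}$$

*Step 2: the variation within bins is small.* Group the bins into consecutive blocks of $L$, where $L$ is a constant power of two. Take a block inside $I$. Let $i$ and $j$ minimize $|\varepsilon_{\cdot c}|$ in the next block and the previous block, respectively. By the pairwise RPA,

$$\sum_{B\text{ in the block}}o_B\le s_{ic}-s_{jc}\le3L|\lambda|h+|\varepsilon_{ic}|+|\varepsilon_{jc}|.$$

Each of $\varepsilon_{ic}^2$ and $\varepsilon_{jc}^2$ is at most the average of $\mu_B^2$ over its block. Square the inequality, sum over blocks, and use Equation 6. With $C$ independent of $L$, this gives

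$$\Omega^2\le CL\lambda^2h^2+C\sigma^2/L.\tag{7}$$

*Step 3: the variation within bins controls the error.* Let $G_c=F_c-\lambda x_B-b_c$ on each bin $B\subset I$, where $x_B$ is its midpoint. Then $G$ differs pointwise by at most $|\lambda|h$ from a function orthogonal to $\mathcal A$. It follows that

$$\operatorname{dist}(G,\mathcal A)^2\ge\|G\|^2/2-C\lambda^2h^2.$$

For $i$ in $B$, we have $|G_c(p_{ic})-\varepsilon_{ic}|\le o_B+|\lambda|h$. Since $\sum_c\varepsilon_{ic}=0$, the left side of (P4) is at most $C(\Omega^2+\lambda^2h^2)$ by (P1). A bound of the same form then holds for $\|G\|^2$, and hence for $\sigma^2$. Substituting Equation 7 and choosing $L$ large gives

$$\sigma\le C|\lambda|h.$$

*Step 4: the slope is positive.* On $I$, we have $|\varepsilon_{ic}|\le\sigma/\sqrt h\le C|\lambda|\sqrt h$. Choose $p_{i1},p_{j1}\in I$ with $p_{i1}-p_{j1}\ge1$. If $\lambda\le0$, then for large $n$,

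$$s_{i1}-s_{j1}\le-|\lambda|+C|\lambda|\sqrt h\le0.$$

This contradicts the pairwise RPA, so $\lambda>0$.

*Step 5: all individuals are covered.* If $B$ has neighbors $B^-$ and $B^+$, the pairwise RPA gives

$$M_B\le\mu_{B^-}+\mu_{B^+}+2\lambda h.$$

By Equation 6 and (P1), the coordinates outside end bins contribute at most $Cn\lambda^2h^2$ to $\sum_{i,c}\varepsilon_{ic}^2$. By (P2), an error in an end bin is minus the sum of two errors outside end bins. Thus

$$\sum_{i,c}\varepsilon_{ic}^2\le Cn\lambda^2h^2,$$

and the recalibration $(s-b)/\lambda$ satisfies Equation 3.

### B.3. More Treatments

For $2\le t\le m$, the pair $(\beta_{i1},\beta_{it})$ satisfies Equation 2 with a different $\kappa$. Indeed, each fiber of $Z$ lies in $[-1,1]^{m-2}$ and contains the unit cube $[M-1,M]^{m-2}$, where $M=\max(0,\beta_{i1},\beta_{it})$.

Apply Section B.2 to the options $\{0,1,t\}$ to obtain a scale $a_t$ and errors $e_i^{(t)}$. By Markov's inequality and (P1), there are $i,j$ with $\beta_{i1}-\beta_{j1}\ge1$ whose errors in all these fits are at most $C\ell/n$. Therefore

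$$a_t(\tilde\beta_{i1}-\tilde\beta_{j1})=\beta_{i1}-\beta_{j1}+O(\ell/n),$$

and so $a_2/a_t=1+O(\ell/n)$. Multiply the recalibrated predictions for treatment $t$ by $a_2/a_t$, and take treatment 1 from the fit with $t=2$. The result is a single recalibration with

$$e_i\le2\max_te_i^{(t)}+C\ell/n.\tag{8}$$

Equation 3 follows. Q.E.D.

## Appendix C: Proof of Theorem 3

By Equation 8, it suffices to treat $m=2$ and to prove Equation 4 without the factor $m$. Rescale the scores in Section B.2 so that $\lambda=1$. Then

$$\sum_{i,c}\varepsilon_{ic}^2\le C\ell^2/n.\tag{9}$$

Fix $0\le K\le\lceil\sqrt{2\ell}\rceil+1$. Let $w_K$ be the power of two in $[\ell^3/n,2\ell^3/n)$. For $0\le j\le K$, put

$$w_j=2^{K-j}w_K,\qquad\delta_j=(\ell-2j)w_j.$$

Then $\delta_j-2w_j\ge\ell w_j/2$ for large $n$, and $\delta_j-2w_j=2\delta_{j+1}$ for $j<K$. Let $S_j$ be the set of bins of length $w_j$, other than end bins, that contain a coordinate with $|\varepsilon_{ic}|\ge\delta_j$.

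If $\varepsilon_{ic}\ge\delta_j$, the pairwise RPA forces every coordinate in the next bin to have error at least $\delta_j-2w_j$. A negative error acts in the same way on the previous bin. Each bin has at most two neighbors, and each individual has three coordinates. By (P1),

$$\#\{i:\ \max_c|\varepsilon_{ic}|\ge\delta_j-2w_j\}\ge nw_j|S_j|/C.\tag{10}$$

Comparing this with Equation 9 gives, for large $n$,

$$nw_j^2|S_j|\le\frac C{nw_j}\le1.\tag{11}$$

Now let $j<K$. An individual's three errors sum to zero, so everyone counted in Equation 10 has two errors of absolute value at least $\delta_{j+1}$. Both coordinates lie in the set $S$ of bins of length $w_j$ that either contain a member of $S_{j+1}$ or are end bins.

We have $|S|\le|S_{j+1}|+6$. Equation 11 and $nw_j^2=o(1)$ then give $nw_j^2|S|\le5$. By (P3),

$$nw_j|S_j|\le C\ell\,(|S_{j+1}|+6).$$

Since $nw_j\ge\ell^32^{K-j}$, it follows for large $n$ that $|S_{j+1}|\ge2^{K-j}|S_j|$. Multiplying these inequalities and using Equation 11 at $j=K$ yields

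$$|S_0|\le\frac{2^{-K(K+1)/2}}{nw_K^2}.$$

An individual with an absolute error of at least $2\delta_0$ has two absolute errors of at least $\delta_0$. By (P2), one of these coordinates lies in a bin of $S_0$. The number of such individuals is therefore at most

$$Cnw_0|S_0|\le Cn\ell^{-3}\,2^{-K(K-1)/2}<n\,2^{-K(K-1)/2}.$$

As $2\delta_0\le4\ell^42^K/n$, this proves Equation 4 in the stated range of $K$. At $K=\lceil\sqrt{2\ell}\rceil+1$, the count is less than one. This proves Equation 5, and also Equation 4 for larger $K$. Q.E.D.

## Appendix D: Proof of Theorem 4

Recalibrate the model, which changes no assignment, and let $D$ be the bound in Equation 5. Fix a budget. Let $t_i$ be an optimal assignment, let $u_i$ be an assignment chosen by the model, and let $R$ be the total loss.

By duality for the transportation problem, there are prices $\pi_t$ such that $t_i$ maximizes $\beta_{it}-\pi_t$ for every $i$. Both assignments meet the same budget, so

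$$R=\sum_i\Delta_i,\qquad\Delta_i=(\beta_{it_i}-\pi_{t_i})-(\beta_{iu_i}-\pi_{u_i})\ge0.$$

Among the individuals with $t_i\ne u_i$, let $N_1$ have $\Delta_i\le4D$ and let $N_2$ have $\Delta_i>4D$. Then $4DN_2\le R$. Because the model prefers its own assignment, $R\le2D(N_1+N_2)$. Together these give $R\le4DN_1$.

Each individual counted by $N_1$ has a contrast within $4D$ of the corresponding price difference. The upper bound in (P1) holds with high probability for every contrast, so $N_1\le CnD$. Hence $R/n\le CD^2$. Q.E.D.

## Appendix E: Proof of Theorem 5

Constants in this appendix may depend on $\theta$. Regard each contrast $c=(t,u)$, with $t>u$, as the linear form $c(\beta)=\beta_t-\beta_u$. It has its own axis, on which individual $i$ has coordinate $p_{ic}=c(\beta_i)$. Any two distinct contrasts are linearly independent and have a bounded joint density.

Let $v_c\in\mathbb R^m$ be the change in the effect vector when the expected outcome under $t$ rises by $1/2$ and the one under $u$ falls by $1/2$. Then

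$$c(v_c)=1,\qquad|c'(v_c)|\le1/2\quad\text{for }c'\ne c.\tag{12}$$

Set

$$K=\lfloor\theta\sqrt{2\ell}-\ell^{1/4}/\theta\rfloor,\quad w_k=2^{K-k}/n,\quad\omega=2\ell w_0,\quad J=3K,\quad r=\lceil n^{1-\theta^2}\rceil.$$

For a sufficiently large constant $C_0$, let $\Pi=\prod_{k\ge0}\max(1,C_0nw_k)$. Since $\log_2\Pi=K^2/2+O(K)$, for large $n$ we have

$$\eta:=r\Pi/n\le2^{-1.4\,\ell^{3/4}},\qquad n\omega=2^{O(\sqrt\ell)}.\tag{13}$$

### E.1. Chains

Call individuals $1,\dots,r$ **roots**. A **chain** of length $j\ge0$ is a sequence $(i_0,c_0,\dots,i_j,c_j)$ in which $i_0$ is a root and, for $0\le k<j$,

$$i_{k+1}\ne i_k,\qquad c_{k+1}\ne c_k,\qquad|p_{i_{k+1}c_k}-p_{i_kc_k}|<w_k.$$

The chain is **clean** if $|p_{i_kc_k}-p_{i_{k'}c_k}|>\omega$ whenever $k'<k\le j$. If all proper prefixes of a chain are clean, its individuals are distinct. This is because $i_{k+1}$ is within $\omega$ of $i_k$ on axis $c_k$, while $i_0,\dots,i_{k-1}$ are not.

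Two individuals are **twins** if they are within $\omega$ of each other on two axes. A root is **good** if it has the following three properties.

1. Every chain from it is clean and has length less than $J$.
2. No individual on a chain from it has a twin.
3. It lies on no chain from another root that has distinct individuals and length less than $J$.

We show that each root is good with probability $1-o(1)$. Reveal the individuals of a chain in order. The expected number of chains of length $j$ with distinct individuals from a given root is at most

$$C\prod_{k<j}C_0nw_k\le C\Pi.$$

At $j=J$, the product is $2^{-3K^2/2+O(K)}=o(1)$.

A shortest unclean chain has distinct individuals, and its last individual satisfies an extra constraint on a second axis. The expected number of such chains of length less than $J$ is at most $CJ^2\Pi\omega=o(1)$. This establishes property 1.

If the last individual of a chain has an earlier member as a twin, a suitable choice of the last axis gives an unclean chain. The expected number of chains with distinct individuals and length less than $J$ whose last individual has a twin outside the chain is at most $CJ\Pi\,n\omega^2=o(1)$. This establishes property 2. Property 3 fails with probability at most $CJr\Pi/n=o(1)$.

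By Markov's inequality, with high probability at least $r/2$ roots are good. The expected number of individuals on their chains is at most $CJr\Pi=o(n)$, so with high probability there are $o(n)$ of them. From now on, we use only chains from good roots.

### E.2. Few Chains Meet in One Place

A chain of length $j$ **covers** the points of axis $c_j$ at distance less than $w_j$ from $p_{i_jc_j}$. Let $q=\lceil\ell^{1/4}\rceil$.

**Lemma 1.** *With high probability, no point of any axis is covered by more than $\Lambda=Jq2^q$ chains.*

*Proof.* We adapt the standard argument that small subgraphs of a sparse random graph have few independent cycles (see Bollobás 2001). An extra step is needed because the contrasts of an individual are linearly dependent.

A **link** of level $k$ joins two individuals whose coordinates on a specified axis differ by less than $2w_k$. Fix a point on an axis $c$ and a length $j<J$. Let $\Gamma$ be the set of chains of length $j$ that cover the point, and suppose that it is nonempty.

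*Building a graph.* Choose one chain in $\Gamma$, with last individual $i^*$. Let $V$ be its individuals and $E$ its links. Process each other chain in $\Gamma$ as follows.

Unless the chain ends at $i^*$, append a link of level $j$ to $i^*$ on axis $c$. Cut the resulting walk at the individuals already in $V$. Add to $(V,E)$ each piece that contains a new individual. Any other piece is a single link, which we add only if its ends are not yet connected by links of $E$ on that axis.

Call each added piece an **ear**, and stop as soon as $q$ ears have been added. The links of an ear have consecutive levels. An ear ends in $V$, and it starts either in $V$ or at a new root.

On each axis, $E$ is a forest, because the links that introduce a new individual lie on different axes. Call the components of these forests **classes**, including singletons. We have $|V|\le(q+1)J\le\ell$ for large $n$. Hence the members of a class are within $\omega$ of each other on its axis.

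*Fewer than $q$ ears.* Form the bipartite graph that joins each individual in $V$ to its class on each axis. This graph is connected, and its cycle space over $\mathbb F_2$ has dimension $|E|-|V|+1<q$.

Each chain in $\Gamma$ traces a walk in this graph from its root to the class of $i^*$ on axis $c$. The chain is clean, so the walk repeats no vertex. Distinct chains give distinct paths. The edge sets of two paths with the same ends differ by an element of the cycle space, so each root accounts for at most $2^q$ chains. At most $q$ roots occur, since each root after the first arrives with an ear. Thus $|\Gamma|\le q2^q$.

Summing over $j$ gives the lemma, provided that with high probability the procedure never reaches $q$ ears. We prove this in two steps.

*The links are linearly independent.* Associate the linear form $c'(\beta_i-\beta_{i'})$ with a link between $i$ and $i'$ on axis $c'$. Suppose that a nontrivial combination of the forms in $E$ vanishes identically. Let $z_{ic'}$ be the net coefficient that the links on axis $c'$ give to $c'(\beta_i)$.

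Because the links form forests, $z\ne0$. The coefficients sum to zero over each class, and $\sum_{c'}z_{ic'}c'=0$ for each $i$. Any two contrasts are independent, so an individual with a nonzero coefficient has at least three of them. On each of these axes, another member of its class also has a nonzero coefficient. These partners are distinct because there are no twins.

We obtain a set of $v\le\ell$ individuals in which every member has three distinct partners within $\omega$, on three different axes. Order this set at random. The number of a member's three partners that precede it is uniform on $\{0,1,2,3\}$. When capped at two, this number has mean $5/4$. Some order therefore gives at least $5v/4$ constraints to earlier individuals, with at most two per individual.

Revealing the individuals in that order shows that the constraints have probability at most $C^v\omega^{5v/4}$. There are at most $(Cn\ell^2)^v$ choices of ordered individuals and constraints. The probability that any such set exists is at most

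$$\sum_{v\ge1}(C\ell^2n\omega^{5/4})^v=o(1),$$

because $\omega=n^{-1+o(1)}$. So, with high probability, the forms are independent in every graph that the procedure builds.

*Graphs with $q$ ears are unlikely.* Fix a labeled graph whose forms are independent. Their coefficient matrix has integer entries, so it has a maximal minor of absolute value at least one. By a change of variables, the probability that all the links hold is at most

$$C^{|V|}\prod_{e\in E}4w_{k(e)}\le C\prod_{e\in E}Cw_{k(e)},$$

where $k(e)$ is the level of $e$, and we used $|V|\le|E|+1$.

Sum this bound over all ways to build the graph. The first chain contributes a factor of at most $CJr\Pi$. For an ear, there are at most $J^2$ choices of levels and $\ell^2+r\ell$ choices of ends. An ear has one fewer interior individual than it has links, so it contributes at most

$$J^2(\ell^2+r\ell)\,\Pi/n\le2J^2\ell^2\eta\le2^{-\ell^{3/4}}.$$

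The total for $q$ ears is at most $CJn\eta\,2^{-q\ell^{3/4}}\le CJ\eta=o(1)$. This count does not depend on the covered point, so the conclusion holds for all points at once. Q.E.D.

### E.3. The Confounded Model

A **tent** with center $x_0$, radius $w$, and height $H$ is the function $x\mapsto H\,(1-|x-x_0|/w)_+$. We assign tents to axes, and vectors called **pushes** to individuals, by two rules.

1. Each good root $i$ receives the push $w_0v_{(1,0)}$. On every axis $c$, it creates a tent with center $p_{ic}$, radius $w_0$, and height $w_0\,c(v_{(1,0)})$.
2. Consider a tent of radius $w_k$ on axis $c$. Each individual $i$ in its open support, other than its creator, receives the push $zv_c$, where $z$ is the value of the tent at $p_{ic}$. On every axis $c'\ne c$, this push creates a tent with center $p_{ic'}$, radius $w_{k+1}$, and height $z\,c'(v_c)$.

The tents correspond one-to-one to the chains from good roots, so there are finitely many. By Equation 12 and induction, a tent of radius $w_k$ has height at most $w_k$ in absolute value. Every tent is thus 1-Lipschitz. By Lemma 1, the sum $g_c$ of the tents on axis $c$ is $\Lambda$-Lipschitz.

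Let $d_i$ be the sum of the pushes that $i$ receives. We claim that

$$c(d_i)=g_c(p_{ic})\quad\text{for all }i\text{ and }c.$$

A push caused by a tent on axis $c$ contributes that tent's value at $p_{ic}$ to the left side. Every other push contributes the height of the tent that it creates at $p_{ic}$. These are all the terms of the right side.

Define $\tilde\beta_i=\beta_i+d_i/(2\Lambda)$. Then

$$c(\tilde\beta_i)=p_{ic}+\frac{g_c(p_{ic})}{2\Lambda}$$

is strictly increasing in $p_{ic}$, so the pairwise RPA holds. Only $o(n)$ individuals are moved. A good root receives only its initial push, so its bias for treatment 1 is

$$\tau=\frac{w_0}{2\Lambda}\ge n^{-1}\,2^{\theta\sqrt{2\ell}-C\ell^{1/4}}.$$

Finally, take any recalibration $(a,b)$ and consider two cases.

If $|a-1|+|b_1|\ge\tau/4$, then $|(a-1)x+b_1|\ge\tau/8$ throughout $[1/2,1]$ or throughout $[-1,-1/2]$. With high probability, each of these intervals contains $\beta_{i1}$ for at least $n/C\ge r$ unmoved individuals. So at least $r$ individuals have error at least $\tau/8$.

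Otherwise, $a\ge1/2$, and every good root has error at least $a\tau-\tau/4\ge\tau/4$.

In both cases, at least $r/2\ge n^{1-\theta^2}/2$ individuals have error at least $\tau/8$. Q.E.D.
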